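\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,bm}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\arsinh}{\mathrm{arsinh}\,}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1~}}

\title{\LARGE \bf How Slowly Can a Type-I Turing Instability with a Single Diffuser Oscillate? Sharp Limits Based on Root Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only one of $n$ reacting molecules diffuses, a Turing instability that selects a finite wavelength (Type-I) must oscillate in time. We determine how slow the oscillation can be, for the linearized system on a large one-dimensional domain. Let $\omega$ be the frequency of the dominant mode, and suppose that its growth rate exceeds those of the uniform mode and of the infinitely fine modes by a margin $\delta>0$.
(i) We prove that $\sinh(\pi\delta/2\omega)<n$, and that the supremum of $e^{\pi\delta/2\omega}$ over all such systems is asymptotic to $4\pi e^{-2}n/\log n$. Slowing the oscillation thus costs exponentially many molecules.
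(ii) We show that the group velocity of the dominant mode never vanishes, and give an asymptotically sharp lower bound for it.
(iii) When the non-diffusers form a stable subsystem, we show that the instability on the infinite line is always convective: a compactly supported perturbation decays at every fixed position.
For three molecules the optimal bound is $\omega\ge\sqrt7\,\delta$, and we exhibit a network attaining it.
\end{abstract}

\section{Introduction}
Turing \cite{Turing} discovered that two diffusing chemicals can destabilize a uniform state in favor of a stationary mode of finite wavelength. Engineered cell populations, however, often communicate through just one small molecule, while all other species stay inside the cells \cite{Hsia}. It is therefore of interest to know how much of Turing's mechanism survives with a single diffuser.

Miyazako, Hori and Hara \cite{MHH} placed the poles of all spatial modes of such a system on one root locus. They called the instability Type-I if a finite spatial frequency dominates, and Type-II if infinitely fine modes do. They showed that Type-I instability needs three molecules, gave conditions for three molecules, and observed that its dominant pole is never real \cite[Proposition 1]{MHH}. Later work treated biocircuit motifs \cite{Hori}, conditions for oscillatory instability with any number of species \cite{Villar}, and the instability of regular stationary patterns \cite{Cygan}. These results tell us when oscillations occur, but they put no lower bound on the frequency.

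Such a bound matters for design. A mode that grows by many orders of magnitude before it first changes sign would serve as well as a stationary one during its growth. One may hope to obtain such a mode by adding a few intracellular species. This leads to a question that appears not to have been asked: {\it how close to the real axis can the dominant pole be placed with $n$ molecules?}

We compare the frequency $\omega$ of the dominant pole with the margin $\delta$ by which the pole lies to the right of both ends of the root locus. Our contributions concern the linearized system with $\delta>0$.
\begin{itemize}
\item[(i)] The largest possible value of $\delta/\omega$ is
\[
\frac2\pi\Bigl(\log n-\log\log n+\log\frac{4\pi}{e^2}\Bigr)+o(1)\qquad(n\to\infty),
\]
and it is less than $(2/\pi)\,\arsinh n$ for every $n$.
\item[(ii)] The group velocity of the dominant mode obeys a similar logarithmic limit, which is also asymptotically sharp.
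\item[(iii)] If the non-diffusers form a stable subsystem, a compactly supported perturbation on the infinite line decays at each fixed position.
\end{itemize}
For comparison, the elementary angle condition of the root locus gives $\delta/\omega\le n/\pi$, which would allow $\delta=10\omega$ with $32$ molecules. In fact more than three million are needed.

We reduce (i) to an extremal problem for rational functions of bounded phase. The closest problem known to us is Gorin's problem on bounded logarithmic derivatives of polynomials, whose order of magnitude was found by Danchenko \cite{Danchenko}. Our upper bounds adapt two classical routes to Bernstein inequalities, through Green's functions (see \cite{KNT}) and through periodic Fourier multipliers (see \cite{Boas}).

Section 2 recalls the model and defines the margin. Section 3 describes the dominant pole by a phase condition. Sections 4 and 5 give the limits on oscillation and on drift, Section 6 presents an example, and Section 7 concludes. The longest proof is in the appendices.

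We write $j=\sqrt{-1}$, and $W(n)=\log n-\log\log n+o(1)$ for the positive solution of $We^W=n$. Integrals without limits are over $\mathbb R$.

\section{Root Locus Formulation and Margin of Type-I Instability}
In this section we recall the setting of \cite{MHH} and define the quantity to be maximized.

\subsection{Linearized model}
Around a homogeneous equilibrium, the deviations ${\bm u}(\xi,t)\in\mathbb R^n$ of $n\ge2$ concentrations satisfy
\begin{align}
\frac{\partial{\bm u}}{\partial t}=A{\bm u}+\mu\,{\bm e}_n{\bm e}_n^T\frac{\partial^2{\bm u}}{\partial\xi^2},
\qquad
A=\begin{bmatrix}\tilde A&{\bm b}\\ {\bm c}&a_{nn}\end{bmatrix}.
\label{model}
\end{align}
Here $\mu>0$, ${\bm e}_n=[0,\dots,0,1]^T$, and $\tilde A$ describes the $n-1$ non-diffusers. We allow any real $A$, since any real matrix is the Jacobian of Lotka--Volterra kinetics at a positive equilibrium. Put
\[
h(s):=\frac{|sI-\tilde A|}{|sI-A|},\qquad\text{so that}\qquad
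\frac1{h(s)}=s-a_{nn}-{\bm c}(sI-\tilde A)^{-1}{\bm b}.
\]
The poles of the mode $\cos q\xi$ are the roots of
\[
p(\lambda,s):=|sI-A|+\lambda\,|sI-\tilde A|,\qquad \lambda=\mu q^2 .
\]
As in \cite{MHH}, the domain is taken to be large, and we let $\lambda$ range over all of $[0,\infty)$. The roots then trace the root locus of $h$. They start from $\mathrm{spec}(A)$. As $\lambda\to\infty$, one tends to $-\infty$ and the others tend to $\mathrm{spec}(\tilde A)$.

\subsection{Margin and quarter-period gain}
Let $\sigma$ be the supremum of $\re s$ over the root locus. Let $\beta$ be the largest real part in $\mathrm{spec}(A)\cup\mathrm{spec}(\tilde A)$.

\head{Definition 1.}
{\it The margin is $\delta:=\sigma-\beta$. The system is strictly Type-I unstable if $A$ is Hurwitz, $\sigma>0$ and $\delta>0$. A point $\sigma+j\omega$ of the root locus with $\omega\ge0$ is then called a dominant pole.}

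\medskip
This is the Type-I instability of \cite{MHH} without the borderline cases $\sigma=0$ and $\delta=0$. Since $\delta>0$, a dominant pole exists, and it belongs to a wavenumber $q_*\in(0,\infty)$. If $A$ and $\tilde A$ are both Hurwitz, then $\delta>\sigma$, so every instability with $\sigma>0$ is strictly Type-I.

The dominant mode goes from a temporal peak to a zero in time $\pi/2\omega$. Meanwhile its exponential envelope gains the factor $e^{\pi\delta/2\omega}$ over those of the uniform and the infinitely fine modes.

\head{Definition 2.}
{\it For $n\ge3$, the optimal quarter-period gain $\Gamma_n$ is the supremum of $e^{\pi\delta/2\omega}$ over all strictly Type-I unstable systems with $n$ molecules and all their dominant poles.}

\section{Characterization of the Dominant Pole by Phase}
We first restate the problem for rational functions, and then derive the inequality behind the frequency bounds.

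Let $F=P/Q$, where $P$ and $Q$ are real polynomials of degrees $n$ and $n-1$, with positive leading coefficients and all roots in $\re s\le-1$. Common roots are allowed. On $\re s>-1$, let $G=\log F$ be the branch that is real on the real axis. The phase $\phi(x):=\im G(jx)$ is an odd function. For $\im s\ge0$, the phases of $P$ and $Q$ both lie in $[0,n\pi/2]$, as one sees by pairing conjugate roots. Hence
\begin{align}
|\im G(s)|\le n\pi/2\qquad(\re s>-1).\label{crude}
\end{align}

We call $F$ {\it admissible of order $n$} if $\max_{x\in\mathbb R}|\phi(x)|=\pi$. A point $x_*>0$ with $|\phi(x_*)|=\pi$ is a {\it contact point}. By inserting common factors, an admissible function is also admissible of every higher order. By (\ref{crude}) and the maximum principle, it satisfies
\begin{align}
|\im G(s)|<\pi\qquad(\re s>0).\label{strict}
\end{align}

\head{Lemma 1.}
{\it {\rm (a)} Let $\sigma+j\omega$ be a dominant pole of a strictly Type-I unstable system. Then $F(s)=1/h(\sigma+\delta s)$ is admissible of order $n$, and $\omega/\delta$ is a contact point.

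{\rm (b)} Let $F$ be admissible of order $n$ with a contact point $x_*$, and let $0<\sigma<1$. There is a strictly Type-I unstable system with $n$ molecules such that $1/h(s)$ is a positive multiple of $F(s-\sigma)$, $\tilde A$ is Hurwitz, $\delta\ge1$, and $\sigma+jx_*$ is a dominant pole.}

\head{Proof.}
A point with $\re s>\beta$ is on the root locus exactly when $1/h(s)<0$.

(a) $F$ takes no negative value in $\re s>0$. There $\im G$ is continuous, avoids $\pm\pi$ and vanishes on the real axis, so (\ref{strict}) holds. Thus $|\phi|\le\pi$, and $F(j\omega/\delta)<0$ gives equality at $\omega/\delta$. This point is not zero, because $\phi(0)=0$.

(b) Let $d$ and $\tilde d$ be the monic multiples of $P(s-\sigma)$ and $Q(s-\sigma)$. Take $(\tilde A,{\bm b})$ in controllable canonical form with characteristic polynomial $\tilde d$. Polynomial division gives $a_{nn}$ and ${\bm c}$ with $1/h=d/\tilde d$, and then $|sI-A|=d$. So $\beta\le\sigma-1<0$. By (\ref{strict}) the locus has no point in $\re s>\sigma$, and it contains $\sigma+jx_*$. \hfill$\Box$

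\head{Remark 1.}
By Lemma 1, $\Gamma_n$ is the supremum of $e^{\pi/2x_*}$ over admissible functions of order $n$. Letting $\sigma\uparrow1$ in (b), we see that it is also the supremum of the actual amplification $e^{\pi\sigma/2\omega}$ over the strictly Type-I unstable systems with $\tilde A$ Hurwitz. \hfill$\Box$

\medskip
Put $N:=2n-1$ and $m(t):=\sum_r\pm e^{rt}$. The sum is over the $N$ roots of $P$ and $Q$, with the plus sign for those of $P$. Then $|m(t)|\le Ne^{-t}$ for $t\ge0$, and
\begin{align}
G'(s)=\int_0^\infty m(t)e^{-st}dt,\qquad
\phi(z)=\frac{G(jz)-G(-jz)}{2j}=\int_0^\infty m(t)\frac{\sin zt}{t}\,dt .
\label{rep}
\end{align}
This extends $\phi$ analytically to $|\im z|<1$. For admissible $F$ and $0\le b<1$, we obtain from (\ref{crude}) and (\ref{strict}) that
\begin{align}
|\re\phi(x+jb)|&=\tfrac12|\im G(jx-b)+\im G(jx+b)|\le(n+2)\pi/4,\label{rephi}\\
\im\phi(x+jb)&=\sum_r\pm U_r(x+jb),\qquad
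U_r(x+jb):=\tfrac12\log\Bigl|\frac{jx+b-r}{jx-b-r}\Bigr|\ge0.\label{imphi}
\end{align}
In particular, $\phi$ and the harmonic functions $U_r$ are bounded on each strip $0\le\im z\le a$ with $a<1$.

We shall use the kernel
\[
k(y):=\frac{\pi}{4\cosh^2(\pi y/2)},\qquad \int k=1,\qquad \int k\log k=\log\pi-2 .
\]
Both integrals follow by substituting $\tanh(\pi y/2)$. Let $U$ be bounded and continuous on $0\le\im z\le a$, subharmonic inside, and zero on $\mathbb R$. Then
\begin{align}
a\limsup_{b\downarrow0}\frac{U(x+jb)}{b}\le\int k(y)\,U(x+ay+ja)\,dy,
\label{poisson}
\end{align}
with equality if $U$ is harmonic. Indeed, $U$ is at most its Poisson integral. For $a=1$ the Poisson kernel of the upper edge is $\sin\pi b/(2\cosh\pi y+2\cos\pi b)$, whose $b$-derivative at $0$ is $k(y)$. Other values of $a$ follow by scaling.

The next lemma says that an early contact forces $\phi$ to be exponentially large off the real axis.

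\head{Lemma 2.}
{\it Let $F$ be admissible with a contact point $x_*$, and put $T:=\pi/2x_*$. There is $x_0\in\mathbb R$ such that, for all $0<a<1$,}
\begin{align}
aT\le\int k(y)\,\arsinh\frac{|\phi(x_0+ay\pm ja)|}{\pi}\,dy .\label{key}
\end{align}

\head{Proof.}
The sign is immaterial, since $\phi$ is real on $\mathbb R$. Between $0$ and the first contact point, $\arcsin(\phi/\pi)$ changes by $\pi/2$. So its derivative has modulus at least $T$ at some $x_0$ with $|\phi(x_0)|<\pi$.

Let $g(\zeta)=|\im\arcsin\zeta|$ be the Green's function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It is continuous and subharmonic on $\mathbb C$, and zero on $[-1,1]$. Also $g(\zeta)\le\arsinh|\zeta|$, because $|\sin w|\ge\sinh|\im w|$. Apply (\ref{poisson}) to $U=g(\phi/\pi)$ at $x_0$. By the Cauchy--Riemann equations, its left-hand side is at least $aT$. \hfill$\Box$

\section{Limits on the Oscillation Frequency}
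We give a bound for every $n$, and then the optimal bounds for $n=3$ and for $n\to\infty$.

\subsection{A bound for any number of molecules}
\head{Theorem 1.}
{\it Every dominant pole of a strictly Type-I unstable system with $n$ molecules satisfies}
\[
\sinh\frac{\pi\delta}{2\omega}\le\frac{n+2}4+\frac{2n-1}{\pi}<n .
\]

\head{Proof.}
Take $F$ from Lemma 1(a), so that $T=\pi\delta/2\omega$. The equality case of (\ref{poisson}) gives
\[
\int k(y)\,U_r(x_0+ay+ja)\,dy=a\,\re\frac1{jx_0-r}\le1 .
\]
Since $\mathrm{arsinh}$ is concave on $[0,\infty)$, Jensen's inequality in (\ref{key}), together with (\ref{rephi}) and (\ref{imphi}), yields
\[
\sinh aT\le\frac1\pi\int k(y)\,|\phi(x_0+ay+ja)|\,dy\le\frac{n+2}4+\frac N\pi .
\]
Now let $a\uparrow1$. The right-hand side is less than $n$ for $n\ge2$. \hfill$\Box$

\medskip
Thus the gain in a quarter period is below $2n+1$, whatever the rate constants, the wiring and the diffusion coefficient are.

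\subsection{Optimal bounds for three molecules and for many molecules}
The smallest case can be settled with the Hurwitz determinant used in \cite[Theorem 2]{MHH}.

\head{Proposition 1.}
{\it Every dominant pole of a strictly Type-I unstable system with $n=3$ satisfies $\omega\ge\sqrt7\,\delta$, and equality is possible.}

\head{Proof.}
In Lemma 1(a), scale $P$ and $Q$ to $s^3+\alpha_2s^2+\alpha_1s+\alpha_0$ and $s^2+\tilde\alpha_1s+\tilde\alpha_0$. If $r_1,r_2,r_3$ are the roots of $P+\lambda Q$, then
\[
D(\lambda):=(\alpha_2+\lambda)(\alpha_1+\lambda\tilde\alpha_1)-\alpha_0-\lambda\tilde\alpha_0=-\prod_{i<l}(r_i+r_l).
\]
This quadratic is nonnegative for $\lambda\ge0$. It vanishes at the gain $\lambda_*>0$ for which $\pm jx_*$ are roots. So $\lambda_*$ is a double root and $\tilde\alpha_1\lambda_*^2=D(0)$. The roots of $P$ and $Q$ have real part at most $-1$, whence $\alpha_1\ge3$, $\tilde\alpha_1\ge2$ and $D(0)\ge8$. The imaginary part of $(P+\lambda_*Q)(jx_*)=0$ now gives
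\[
x_*^2=\alpha_1+\lambda_*\tilde\alpha_1=\alpha_1+\sqrt{\tilde\alpha_1D(0)}\ge7 .
\]
Section 6 gives a case of equality. \hfill$\Box$

\medskip
Our main theorem identifies the optimal gain for large networks, including its constant.

\head{Theorem 2.}
{\it As $n\to\infty$,}
\[
\Gamma_n=\Bigl(\frac{4\pi}{e^2}+o(1)\Bigr)\frac n{\log n}.
\]

\medskip
The two inequalities are proved in Appendices A and B. In the nearly optimal systems, almost all poles and zeros of $h$ form alternating clusters on the line $\re s=\beta$. The cluster sizes approximately follow the profile $k$, and the constant comes from the entropy of $k$.

\section{Limits on the Drift}
A wave packet might stay in place even though its carrier oscillates. We show that a single diffuser rules this out as well.

\subsection{Group velocity}
If a dominant pole is a simple root of $p(\mu q_*^2,\cdot)$, it lies on an analytic branch $s(q)$. Its group velocity is $v_g:=\im s'(q_*)$.

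\head{Theorem 3.}
{\it Every dominant pole of a strictly Type-I unstable system with $n$ molecules is simple, and
\[
\frac{2\delta}{\pi W(n)+4}<q_*|v_g|<\omega .
\]
There is a constant $C$ such that, for all large $n$, some such system with $\tilde A$ Hurwitz has $q_*|v_g|\le2\delta/(\pi W(n)-C)$.}

\head{Proof.}
Take $F$ from Lemma 1(a), with $\phi(x_*)=\pm\pi$. Since $x_*$ is an extremum of $\phi$, we have $\re G'(jx_*)=\phi'(x_*)=0$.

In the first quadrant, $2\arg s\mp\im G(s)$ is bounded, harmonic and not identically zero. Its boundary values are nonnegative, and it vanishes at $jx_*$. By Hopf's lemma its inward derivative $-2/x_*\mp\im G'(jx_*)$ is positive. Hence $|G'(jx_*)|>2/x_*$, and the pole is simple. Logarithmic differentiation of $1/h(s(q))=-\mu q^2$ gives
\begin{align}
q_*|v_g|=2\delta/|G'(jx_*)|,\label{vg}
\end{align}
which is less than $\delta x_*=\omega$.

For the lower bound put $\tau=W(n)$, and consider the triangular wave
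\[
\Delta(t):=\mathrm{dist}(t,2\tau\mathbb Z)=\frac\tau2-\frac{4\tau}{\pi^2}\sum_{l=1,3,5,\dots}\frac{\cos(l\pi t/\tau)}{l^2}.
\]
The moduli of its coefficients sum to $\tau$, and $0\le t-\Delta(t)\le2\max(t-\tau,0)$ for $t\ge0$. Inserting a factor $\cos bt$ in the last integral of (\ref{rep}) produces $(\phi(z+b)+\phi(z-b))/2$, which has modulus at most $\pi$ for real $z$. Splitting $t=\Delta+(t-\Delta)$, we get
\[
|G'(jx_*)|=\Bigl|\int_0^\infty t\,m(t)\frac{\sin x_*t}{t}\,dt\Bigr|
\le\pi\tau+\frac{2Ne^{-\tau}}{\tau}<\pi W(n)+4 .
\]
The last assertion is proved at the end of Appendix B. \hfill$\Box$

\subsection{Convective nature of the instability}
\head{Theorem 4.}
{\it Consider {\rm(\ref{model})} on $\xi\in\mathbb R$ with continuous, compactly supported initial data. Suppose that $A$ and $\tilde A$ are Hurwitz and $\sigma>0$. For every $0<\eta<-\beta$ there are constants $C_1,C_2$ such that
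\[
|{\bm u}(\xi,t)|\le C_1e^{C_2|\xi|-\eta t}\qquad(\xi\in\mathbb R,\ t\ge1).
\]
On the other hand, if ${\bm u}(\cdot,0)=u_0{\bm e}_n$ with $u_0\not\equiv0$, then $\liminf_{t\to\infty}t^{-1}\log\|{\bm u}(\cdot,t)\|_{L^2}\ge\sigma$.}

\head{Proof.}
Let $R$ exceed the moduli of all eigenvalues of $A$ and $\tilde A$. The domain $\mathcal D=\{\re s>\beta\}\cup\{|\im s|>R\}$ is simply connected and contains none of them. So $\kappa(s)=(\mu h(s))^{-1/2}$ has a zero-free analytic branch on $\mathcal D$ that is positive for large real $s$.

For $|s|$ large and $|\arg s|\le3\pi/4$ we have $\kappa\sim\sqrt{s/\mu}$, so $\re\kappa>0$. Write ${\bm u}=(\tilde{\bm u},u_n)$. For these $s$, the resolvent applied to the initial data is ${\bm w}=(\tilde{\bm w},w_n)$, where
\begin{align*}
w_n(\xi,s)&=\int\frac{e^{-\kappa|\xi-\xi'|}}{2\mu\kappa}\bigl[u_n(\xi',0)+{\bm c}(sI-\tilde A)^{-1}\tilde{\bm u}(\xi',0)\bigr]d\xi',\\
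\tilde{\bm w}(\xi,s)&=(sI-\tilde A)^{-1}\bigl[\tilde{\bm u}(\xi,0)+{\bm b}\,w_n(\xi,s)\bigr].
\end{align*}
The generator is sectorial on $C_0(\mathbb R)^n$, being a bounded perturbation of the diffusion term. Hence ${\bm u}=(2\pi j)^{-1}\int_{\mathcal C}e^{st}{\bm w}\,ds$, where $\mathcal C$ consists of the rays $\arg s=\pm3\pi/4$, $|s|\ge R'$, and the arc $|s|=R'$ to their right, with $R'$ large.

Since the data have compact support, the displayed formulas are analytic in $s\in\mathcal D$ for each fixed $\xi$. We may therefore replace the arc by two horizontal segments and a segment of the line $\re s=-\eta$. On these segments $|{\bm w}|=O(e^{C_2|\xi|})$, with $C_2$ the maximum of $|\kappa|$ there. On the rays ${\bm w}$ is bounded. The whole contour now lies in $\re s\le-\eta$, which proves the first claim.

For $q$ near $q_*$, let $\Pi(q)$ be the spectral projection of $A-\mu q^2{\bm e}_n{\bm e}_n^T$ for the simple eigenvalue $s(q)$. It is continuous in $q$. The entry ${\bm e}_n^T\Pi(q){\bm e}_n$ is the residue of $1/(1/h+\mu q^2)$ at a simple pole, so it is nonzero. The spatial Fourier transform satisfies $\Pi(q)\hat{\bm u}(q,t)=e^{s(q)t}\hat u_0(q)\Pi(q){\bm e}_n$, and the entire function $\hat u_0$ vanishes on no interval. Plancherel's theorem, applied on small neighborhoods of $q_*$, gives the second claim. \hfill$\Box$

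\head{Remark 2.}
In the usual terminology \cite{Saarloos}, the instability is convective and not absolute. The reason is that $q^2$ is a single-valued function of $s$, so the two spatial roots $\pm q$ can branch only at the ends of the root locus. The same continuation of a square root is used for amplifying optical media \cite{Skaar}. There is no conflict with the growth of the modes on a bounded interval with Neumann conditions, where the walls reflect the packets. \hfill$\Box$

\section{Example of an Optimal Three-Molecule Network}
For $0<\nu<1$, consider
\[
A=\begin{bmatrix}-\nu&-4&0\\4&-\nu&4\\0&4&-\nu\end{bmatrix}.
\]
It is tridiagonal, like the Jacobian of the extended Gray--Scott model in \cite{MHH}. The non-diffusers form a negative feedback loop, the second molecule and the diffuser activate each other, and all three decay at rate $\nu$.

We have $p(\lambda,s)=(s+\nu)^3+\lambda((s+\nu)^2+16)$, so $\beta=-\nu$. In the variable $z=s+\nu-1$,
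\[
p=z^3+(3+\lambda)z^2+(3+2\lambda)z+1+17\lambda .
\]
The Hurwitz determinant is $2(\lambda-2)^2$, and $p=(z^2+7)(z+5)$ at $\lambda=2$. Therefore
\[
\sigma=1-\nu,\qquad\delta=1,\qquad\omega=\sqrt7,\qquad q_*=\sqrt{2/\mu}.
\]
This attains Proposition 1, so $\Gamma_3=e^{\pi/(2\sqrt7)}\approx1.81$. Moreover $G'(j\sqrt7)=-j\sqrt7/2$. By (\ref{vg}), the dominant packets travel at $4/7$ of the phase velocity $\omega/q_*$.

\section{Conclusion}
We have quantified how far a strictly Type-I instability with a single diffuser must be from a stationary one. Its best gain in a quarter period is asymptotic to $4\pi e^{-2}n/\log n$, and its group velocity obeys a corresponding lower bound. If the non-diffusers are stable, the instability on the line is convective. These limits concern the linear growth of a pattern. They do not address the state reached after nonlinear saturation.

\begin{thebibliography}{99}
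\bibitem{Boas} R.~P. Boas. {\em Entire Functions}. Academic Press, 1954.
\bibitem{Cygan} S.~Cygan, A.~Marciniak-Czochra, G.~Karch, and K.~Suzuki. Instability of all regular stationary solutions to reaction-diffusion-ODE systems. arXiv:2105.05023.
\bibitem{Danchenko} V.~I. Danchenko. Estimates of the distances from the poles of logarithmic derivatives of polynomials to lines and circles. {\em Matematicheskii Sbornik}, 185(8):63--80, 1994.
\bibitem{Feller} W.~Feller. {\em An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd edition. Wiley, 1971.
\bibitem{Hori} Y.~Hori, H.~Miyazako, S.~Kumagai, and S.~Hara. Coordinated spatial pattern formation in biomolecular communication networks. arXiv:1504.06045.
\bibitem{Hsia} J.~Hsia, W.~J. Holtz, D.~C. Huang, M.~Arcak, and M.~M. Maharbiz. A feedback quenched oscillator produces Turing patterning with one diffuser. {\em PLOS Computational Biology}, 8(1):e1002331, 2012.
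\bibitem{KNT} S.~Kalmykov, B.~Nagy, and V.~Totik. Bernstein- and Markov-type inequalities for rational functions. {\em Acta Mathematica}, 219:21--63, 2017.
\bibitem{MHH} H.~Miyazako, Y.~Hori, and S.~Hara. Turing instability in reaction-diffusion systems with a single diffuser: characterization based on root locus. arXiv:1309.0111.
\bibitem{Skaar} J.~Skaar. Fresnel equations and the refractive index of active media. {\em Physical Review E}, 73:026605, 2006.
\bibitem{Turing} A.~M. Turing. The chemical basis of morphogenesis. {\em Philosophical Transactions of the Royal Society B}, 237:37--72, 1952.
\bibitem{Saarloos} W.~van Saarloos. Front propagation into unstable states. {\em Physics Reports}, 386:29--222, 2003.
\bibitem{Villar} E.~Villar-Sep\'ulveda and A.~R. Champneys. General conditions for Turing and wave instabilities in reaction-diffusion systems. {\em Journal of Mathematical Biology}, 86:39, 2023. arXiv:2609.28036.
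\end{thebibliography}

\appendix
\section{Proof of Theorem 2: Upper Bound}
We show that admissible functions satisfy
\begin{align}
Te^T\le(2\pi e^{-2}+o(1))N\qquad\text{as }T=\pi/2x_*\to\infty .\label{goal}
\end{align}
Since $N<2n$, this gives $\Gamma_n\log\Gamma_n\le(4\pi e^{-2}+o(1))n$, and hence the upper bound. Put $\eta=T^{-1/2}$ and $a=1-\eta$. All error terms in this appendix depend on $T$ alone.

\head{Step 1: Splitting a multiplier.}
Write $\check M(y)=(2\pi)^{-1}\int M(t)e^{jty}dt$ and $\|M\|_*=\|\check M\|_{L^1}$. By Cauchy--Schwarz and Plancherel, $\|M\|_*\le C\|M\|_{H^1}$. Define
\[
M_0(t)=\frac{e^{-\eta(T+|t-T|)}}{T+|t-T|}.
\]
P\'olya's criterion \cite[Chapter XV]{Feller} states that a continuous even function that is convex on $[0,\infty)$ and tends to zero is positive definite. It applies to $M_0(T+\cdot)$, so $\|M_0\|_*=M_0(T)=e^{-\eta T}/T$.

Let $\chi$ be $0$ for $t\le0$, $1$ for $t\ge1$, and linear between. Put $M_1=\chi M_0$. The $H^1$ norm of $(1-\chi)M_0$ is $O(\eta^{-1/2}e^{-2\eta T}/T)$. Therefore
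\[
\|M_1\|_*\le(1+o(1))e^{-\eta T}/T .
\]

Next put $M_2(t)=e^{at}-te^tM_1(t)$. It is continuous and vanishes for $t\ge T$. For $t\le1$, both $M_2$ and $M_2'$ are $O(e^{at})$. On $[1,T]$,
\[
M_2(t)=e^{at}(1-\rho(t)),\qquad \rho(t)=\frac{t}{2T-t}e^{-2\eta(T-t)} .
\]
Here $\rho(T)=1$ and $|\rho'|\le4\eta$, so $|M_2|+|M_2'|=O(\eta(1+T-t)e^{at})$. Thus
\[
\|M_2\|_*=O(1+\eta e^{aT})=o(e^{aT}).
\]

\head{Step 2: Splitting the phase.}
Write $\sin((y-ja)t)=(e^{at}e^{jyt}-e^{-at}e^{-jyt})/2j$ in (\ref{rep}). Step 1 then gives $\phi(y-ja)=\phi_1(y)+\phi_2(y)$, where
\[
\phi_1(y)=\frac1{2j}\sum_r\pm\int_0^\infty M_1(t)e^{(r+1)t}e^{jty}dt,\qquad \phi_2=\check M_2*\phi .
\]
Fubini's theorem applies to $\phi_2$. Indeed, $\int_0^\infty e^{-t}|\sin xt|\,dt/t=O(\log(2+|x|))$, and $\check M_2(y)\log(2+|y|)$ is integrable because $M_2\in H^1$.

If $r+1=-b+jy_0$ with $b\ge0$, then $M_1(t)e^{(r+1)t}=M_1(t)e^{-b|t|+jy_0t}$. The last factor is the characteristic function of a probability measure, so multiplying by it does not increase $\|\cdot\|_*$. Using also $|\phi|\le\pi$ on $\mathbb R$, we find
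\begin{align}
\|\phi_1\|_{L^1}\le(1+o(1))\,\pi Ne^{-\eta T}/T,\qquad\|\phi_2\|_{L^\infty}=o(e^{aT}).\label{split}
\end{align}

\head{Step 3: The entropy bound.}
Suppose that (\ref{goal}) fails. Then, along some sequence with $T\to\infty$, we have $\limsup 2Ne^{-T}/T<I$ for a constant $I<e^2/\pi$. Put
\[
V(y)=\frac2\pi e^{-aT}|\phi_1(x_0+ay)|,\qquad \varepsilon_T=e^{-aT}\Bigl(1+\frac2\pi\|\phi_2\|_{L^\infty}\Bigr).
\]
By (\ref{split}), $\varepsilon_T\to0$ and eventually $\int V\le I$. Use $\arsinh x\le\log(1+2x)$ in (\ref{key}), and then the concavity of the logarithm:
\[
0\le\int k\log(\varepsilon_T+V)\le\int k\log(\varepsilon_T+Ik)+\int\frac{kV}{\varepsilon_T+Ik}-\int\frac{Ik^2}{\varepsilon_T+Ik}.
\]
On the right, the first term tends to $\log I+\log\pi-2<0$. The second is at most $1$, and the last integral tends to $1$. This is a contradiction. \hfill$\Box$

\section{Proof of Theorem 2: Lower Bound}
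We design an entire function with an early peak, and approximate it by the logarithm of a rational function. Fix $\varepsilon>0$, and define $\tau$ by
\begin{align}
n=\tfrac14e^{3\varepsilon}\tau e^\tau .\label{tau}
\end{align}
We let $n\to\infty$. Constants may depend on $\varepsilon$ but not on $\tau$.

\head{Step 1: The model function.}
There is a real trigonometric polynomial $B(y)=\sum_lB_l\cos t_ly$ with
\begin{align}
\int kB>\log\pi-2-\varepsilon,\qquad J:=\int e^{B(y)-\varepsilon(y^2-1)}dy<e^{2\varepsilon}.\label{B}
\end{align}
Indeed, $\max(\log k,-R)$ satisfies both inequalities for large $R$. This bounded, even, continuous function is a bounded pointwise limit of even trigonometric polynomials, so dominated convergence applies. Define
\[
\psi(z)=\sum_lB_l\frac{\sin t_lz}{\sinh t_l},\qquad E(z)=\exp\bigl(j\tau z+j\psi(z)-\varepsilon z^2\bigr),
\]
where a term with $t_l=0$ means $B_lz$. The function $\psi$ is odd and real on $\mathbb R$, and $\im\psi(y\pm j)=\pm B(y)$. On horizontal strips, $\im\psi$, $\psi'$ and $\psi''$ are bounded. Applying (\ref{poisson}) to $\im\psi$ with $a=1$ gives $\psi'(0)=\int kB$.

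On the strip $S=\{|\im\zeta|\le2\}$, write $E'(\zeta-j)=j\tau e^\tau e^{\Lambda(\zeta)}$ with
\[
\Lambda(\zeta)=j\tau\zeta+j\psi(\zeta-j)-\varepsilon(\zeta-j)^2+\log\Bigl(1+\frac{\psi'(\zeta-j)+2j\varepsilon(\zeta-j)}\tau\Bigr).
\]
The argument of the logarithm has real part $1+O(1/\tau)$. So $\Lambda$ is analytic on $S$, and $\Lambda'=j\tau-2\varepsilon\zeta+O(1)$ uniformly there. Let $X$ and $j\Theta$ be the even and odd parts of $\Lambda$. Since $\Lambda(-y)=\overline{\Lambda(y)}$, both $X$ and $\Theta$ are real on $\mathbb R$. On $S$ we obtain
\begin{align}
|e^{X(\zeta)}|=O(e^{-\varepsilon|\zeta|^2/2}),\qquad\Theta'(\zeta)=\tau+O(1),\qquad\im\Theta(\zeta)=(\tau+O(1))\,\im\zeta .\label{XT}
\end{align}
Moreover, $X(y)\to B(y)-\varepsilon(y^2-1)$ locally uniformly on $\mathbb R$.

\head{Step 2: Partial fractions.}
Consider
\[
H(\zeta):=-\frac{\tau e^\tau e^{X(\zeta)}}{2\sin\Theta(\zeta)}=\frac{E'(\zeta-j)}{1-e^{2j\Theta(\zeta)}} .
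\]
By (\ref{XT}), its poles in $S$ are the real points $y_i$ with $\Theta(y_i)=i\pi$, $i\in\mathbb Z$. Their spacing is $\pi/(\tau+O(1))$, and the residues are
\[
c_i=(-1)^{i+1}\frac{\tau e^\tau e^{X(y_i)}}{2\Theta'(y_i)} .
\]
We have $y_{-i}=-y_i$ and $c_{-i}=c_i$. A Riemann sum, dominated by the Gaussian in (\ref{XT}), gives
\begin{align}
\sum_i|c_i|=\frac{\tau e^\tau}{2\pi}(J+o(1)).\label{mass}
\end{align}

Let $\im\zeta=1$. We integrate $H(w)$ and $H(w)\bigl(\frac1{\zeta-w}-\frac1\zeta\bigr)$ around $S$. To do so, close the contour by vertical sides through real points $y$ with $\cos\Theta(y)=0$. By (\ref{XT}), $|\sin\Theta|\ge1$ on these sides, so their contribution vanishes as $|y|\to\infty$. On the edges of $S$ we have $|H(w)|=O(\tau e^{-\tau}e^{-\varepsilon|w|^2/2})$. We also have
\[
\Bigl|\frac1{\zeta-w}-\frac1\zeta\Bigr|\le\frac{|w|(1+|w|)}{|\zeta|^2}\qquad\text{if }|\zeta-w|\ge1,
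\]
and $H(\zeta)=E'(\zeta-j)(1+O(e^{-2\tau}))$. The residue theorem therefore gives
\begin{align}
\sum_ic_i=O(\tau e^{-\tau}),\qquad
\sum_ic_i\Bigl(\frac1{\zeta-y_i}-\frac1\zeta\Bigr)=E'(\zeta-j)+O\Bigl(\frac{\tau e^{-\tau}}{|\zeta|^2}\Bigr).\label{pf}
\end{align}
By the Gaussian decay, (\ref{mass}) and (\ref{pf}) remain true if only the $O(\tau^2)$ indices with $|y_i|\le\tau$ are kept. We keep only these from now on. Integrating (\ref{pf}) from infinity along $\im\zeta=1$ yields
\begin{align}
\sum_ic_i\log\frac{\zeta-y_i}\zeta=E(\zeta-j)+O(\tau e^{-\tau}).\label{logs}
\end{align}
Here and in Step 3, logarithms are the branches in $\im\zeta>0$ that vanish at infinity.

\head{Step 3: Integer multiplicities.}
Simply rounding the $c_i$ would cause too large an error. Instead let $K=\lceil e^{\tau/2}\rceil$. For real $c$ and $y$, with $\{c\}=c-\lfloor c\rfloor$, define
\[
R_{c,y}(\zeta)=\Bigl(\frac{\zeta-y}\zeta\Bigr)^{\lfloor c\rfloor}\prod_{l=0}^{K-1}\frac{\zeta-(l+\{c\})y/K}{\zeta-ly/K}.
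\]
Its logarithm is
\[
\log R_{c,y}(\zeta)=-\lfloor c\rfloor\int_0^y\frac{dw}{\zeta-w}-\sum_{l=0}^{K-1}\int_{ly/K}^{(l+\{c\})y/K}\frac{dw}{\zeta-w}.
\]
On $\im\zeta=1$ this is continuous in $c$, also at integers, uniformly in $\zeta$. Compare the $l$-th integral with $\{c\}$ times the integral from $ly/K$ to $(l+1)y/K$. The integrand varies by at most $|y|/K$ on that interval. Hence $\log R_{c,y}$ differs from $c\log((\zeta-y)/\zeta)$ by at most $y^2/K$. In the same way, their $\zeta$-derivatives differ by at most $2y^2/K$.

For $3\le\gamma\le4$ put $R_\gamma=\prod_iR_{\gamma c_i,y_i}$. The total error is $O(\tau^4/K)$. So (\ref{pf}) and (\ref{logs}) give, uniformly in $x\in\mathbb R$ and $\gamma$,
\begin{align}
\log R_\gamma(x+j)=\gamma E(x)+O(e^{-\tau/3}),\qquad(\log R_\gamma)'(x+j)=\gamma E'(x)+O(e^{-\tau/3}).\label{approx}
\end{align}
The rational function $R_\gamma$ is real and even, has only real zeros and poles, and tends to $1$ at infinity.

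The product of the integer powers has degree at most the larger of two sums: that of the positive exponents, and that of the moduli of the negative exponents. The other factors add $O(\tau^2K)$. By (\ref{mass}) and the first part of (\ref{pf}),
\begin{align}
\deg R_\gamma\le\frac{\gamma\tau e^\tau}{4\pi}(J+o(1)).\label{degree}
\end{align}

\head{Step 4: The contact point.}
Define
\[
F(s)=\frac{1+e^{-\tau}s}{R_\gamma(j(s+1))}.
\]
This is a real rational function with $F(s)\sim e^{-\tau}s$ at infinity. It has a zero at $-e^\tau$, and all its other zeros and poles lie on $\re s=-1$. By (\ref{approx}) and $E(-x)=\overline{E(x)}$, its phase is
\[
\phi(x)=\gamma e^{-\varepsilon x^2}\sin(\tau x+\psi(x))+\arctan(e^{-\tau}x)+O(e^{-\tau/3}).
\]
For $|x|\le\tau$ the arctangent is absorbed in the error term. For $|x|\ge\tau$ we have $|\phi|\le\pi/2+o(1)$. Thus $\max|\phi|=\gamma+o(1)$, and this maximum is continuous in $\gamma$. Choose $\gamma=\pi+o(1)$ so that it equals $\pi$. By (\ref{tau}), (\ref{B}) and (\ref{degree}), $1+\deg R_\gamma\le n$ for large $n$. So $F$ is admissible of order $n$, with a contact point $x_*<\tau$.

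Let $x_1=O(1/\tau)$ solve $\tau x_1+\psi(x_1)=\pi/2$. From $|\phi(x_*)|=\pi\ge\phi(x_1)$ we get
\begin{align}
\gamma e^{-\varepsilon x_*^2}+O(e^{-\tau/3})\ge\pi\ge\gamma e^{-\varepsilon x_1^2}-O(e^{-\tau/3}).\label{peak}
\end{align}
Hence $x_*^2\le x_1^2+O(e^{-\tau/3})$, and
\[
\frac\pi{2x_*}\ge\frac\pi{2x_1}-o(1)=\tau+\psi'(0)-o(1)\ge\tau+\log\pi-2-\varepsilon-o(1).
\]
Remark 1, (\ref{tau}) and $\tau\sim\log n$ now give
\[
\Gamma_n\ge\bigl(4\pi e^{-2-4\varepsilon}-o(1)\bigr)\frac n{\log n}.
\]
Since $\varepsilon$ is arbitrary, Theorem 2 follows. \hfill$\Box$

\head{Sharpness in Theorem 3.}
Take $\varepsilon=1$, so that $\tau=W(n)+O(1)$. By (\ref{approx}) and (\ref{peak}),
\[
|G'(jx_*)|=\gamma e^{-x_*^2}(\tau+O(1))+O(e^{-\tau/3})\ge\pi W(n)-C .
\]
The system given by Lemma 1(b) has $\delta\ge1$ and $1/h(s)$ proportional to $F(s-\sigma)$. As in (\ref{vg}), it satisfies $q_*|v_g|=2/|G'(jx_*)|\le2\delta/(\pi W(n)-C)$. \hfill$\Box$

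\end{document}
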